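# On the Size of Weakest Preterms in Satisfaction-based Probabilistic Hoare Logic: Sharp Bounds for Two While Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Su, Bian and Cui base the completeness of satisfaction-based probabilistic Hoare logic (PHL) on weakest preterms, which describe the output probabilities of a program through the probabilities $\mathbb P(\phi)$ of its input. We ask how far the number of terms $\mathbb P(\phi)$ can be reduced, and answer the question asymptotically for two families of While-loops. For a loop that guesses a random string of length less than $n$ over $q=n^{a+o(1)}$ letters, with $a>0$ fixed, the optimum is $(\kappa(a)+o(1))n$ for an explicit function $\kappa$ with $\kappa(1)=3/4$. For a loop that guesses a random permutation of at most $n$ objects, it is $(2/3+o(1))n$. The same asymptotics hold for weakest preconditions and intermediate assertions of simple specifications of these loops.

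The proof reduces the question to the subset-sum rank of Moulton. We show that $n,n^2,\dots,n^n$ has rank $(3/4+o(1))n$, where the best known lower bound had leading constant $2/3$. We also show that $1!,2!,\dots,n!$ has rank $(2/3+o(1))n$, so that the known lower bound for factorials is sharp.

## 1 Introduction

**Probabilistic Hoare Logic.** Hoare logic [11] proves specifications $\{\Phi\}C\{\Psi\}$ by placing assertions between the parts of a program. Its relative completeness [6] depends on the required assertions being expressible. In satisfaction-based PHL, begun by Ramshaw [16], assertions are true or false of a distribution of states. Den Hartog and de Vink [7] and Chadha et al. [5] obtained completeness results for loop-free programs. Loops were treated by Barthe et al. [2] with arbitrary sets of distributions as assertions, and by Batz et al. [3] in the expectation-based approach.

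**Weakest Preterms.** Sun et al. [17] extend the weakest preterms of [5] to While-loops. Their assertions compare arithmetic expressions in probabilities $\mathbb P(\phi)$, and the preterm of a loop is a series indexed by numbers of iterations. If a loop has $n$ different success probabilities, depending on its input, then the evident preterm has $n$ probability terms. It is natural to ask whether a better calculus, perhaps using subtraction or nonlinear assertions, could manage with far fewer.

**Subset-sum Rank.** This turns out to be a question in number theory. The rank of a finite set of reals is the least number of reals whose subset sums contain it. It was studied by Moulton [15], Develin [8] and Mills [14]. Moulton gave a lower bound with leading term $n/2$ for $n,n^2,\dots,n^n$, and Develin did the same for $1!,\dots,n!$. Grozev [9] recently raised both constants to $2/3$. We know of no earlier matching upper bound for either sequence.

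**Our Contribution.** For $a>0$ put
$$m=\Big\lceil \frac1{2a}\Big\rceil,\qquad \kappa(a)=\frac{2m-\frac1{2a}}{m(m+1)}. \tag{1}$$
Thus $\kappa(a)=1-\frac1{4a}$ for $a\ge\frac12$. In general, $\kappa(a)$ is the value at $\tau=1+\frac1{2a}$ of the function that interpolates $1/\tau$ linearly between consecutive integers.

1. For a command whose success probability takes finitely many values, on definable sets of inputs, the least number of probability terms in a weakest preterm is the rank of the set of these values (Theorem 2.4). The lower bound allows arbitrary events and arbitrary nonlinear operations.

2. For fixed $a>0$ and integers $q=n^{a+o(1)}$, the set $\{1,q,\dots,q^{n-1}\}$ has rank $(\kappa(a)+o(1))n$. The lower bound comes from an inequality valid for all integers $q,n\ge2$ (Theorem 3.2).

3. The sets $\{t!:1\le t\le n\}$ and $\{1/t!:1\le t\le n\}$ have rank $(2/3+o(1))n$. Here the new part is the upper bound (Theorem 4.6).

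Together these results give the optimal size of preterms and intermediate assertions for the two loops (Theorem 5.1). For $q=n$, a quarter of the terms can be saved, and asymptotically no more. For permutations a third can be saved, although almost all ratios of consecutive probabilities are again $n^{1+o(1)}$.

Section 2 reduces the problem to rank. Sections 3 and 4 prove the lower and upper bounds. Section 5 returns to the proof system, and Section 6 concludes.

## 2 Weakest Preterms and Their Width

### 2.1 Commands and formulas

We use the language of [17]. A state $S$ assigns integers to finitely many program variables, including $X,Y,Z$. A probabilistic state $\mu$ is a sub-distribution on states, and $\mu_S$ is the point mass at $S$. The commands are
$$C::=\texttt{skip}\mid X\leftarrow E\mid X\xleftarrow{\$}\{a_1:k_1,\dots,a_n:k_n\}\mid C;C\mid \texttt{if }B\texttt{ then }C\texttt{ else }C\mid\texttt{while }B\texttt{ do }C .$$
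The probabilistic assignment chooses $k_i$ with probability $a_i$. The $a_i$ are omitted when they are equal. Each command denotes the usual linear map $[\![C]\!]$ on sub-distributions, under which nonterminating runs lose their mass.

Deterministic formulas $\phi$ are first-order formulas about a state. Real expressions are formed by arithmetic operations from real constants, real variables and terms $\mathbb P(\phi)$. Probabilistic formulas are Boolean combinations of comparisons of real expressions. The triple $\{\Phi\}C\{\Psi\}$ is valid if $\mu\models\Phi$ implies $[\![C]\!]\mu\models\Psi$, for every $\mu$ and every interpretation of the logical and real variables.

**Definition 2.1.** In the first two items, the condition is required for all $\mu$ and all interpretations.

- An expression $r$ is a *weakest preterm* of $\mathbb P(\psi)$ under $C$ if $[\![r]\!]_\mu=[\![\mathbb P(\psi)]\!]_{[\![C]\!]\mu}$.
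- A formula $\Theta$ is a *weakest precondition* of $\Psi$ under $C$ if $\mu\models\Theta\iff[\![C]\!]\mu\models\Psi$.
- A formula $\Theta$ is an *intermediate assertion* for $\{\Phi\}C_1;C_2\{\Psi\}$ if both $\{\Phi\}C_1\{\Theta\}$ and $\{\Theta\}C_2\{\Psi\}$ are valid.

The first item is the characterization of preterms in [17], taken here as the definition. We do not use the While clause printed there, which needs a correction of normalization: for $\texttt{while }\bot\texttt{ do skip}$ it gives $\mathbb P(\top)\mathbb P(\phi)$ in place of $\mathbb P(\phi)$.

### 2.2 Width and rank

**Definition 2.2.** The *width* of an expression or formula is the number of distinct terms $\mathbb P(\phi)$ in it. The *rank* $\operatorname{rk}R$ of a finite set $R\subset\mathbb R$ is the least length of a list of reals such that every element of $R$ is the sum of a sublist. The empty sum is $0$.

Rank is monotone and subadditive. It is unchanged by adjoining $0$ or by multiplying by a nonzero constant. Requiring the entries of the list to be distinct, as in [9], makes no difference. Indeed, a repeated pair $(c,c)$ with $c\neq0$ can be replaced by $(c,2c)$. This process terminates, because no value disappears from the list and absolute values only grow.

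Fix $C$ and a formula $\psi$ without logical variables. Let $f(S)$ be the probability of $\psi$ in $[\![C]\!]\mu_S$. Writing $\langle\mu,f\rangle=\sum_S\mu(S)f(S)$, linearity gives
$$[\![\mathbb P(\psi)]\!]_{[\![C]\!]\mu}=\langle\mu,f\rangle .$$

**Lemma 2.3.** *Let $D,A_1,\dots,A_k$ be sets of states. Suppose that $\langle\nu,f\rangle=0$ for every finitely supported signed measure $\nu$ on $D$ with $\nu(A_1)=\dots=\nu(A_k)=0$. Then $f(D)$ is finite and has rank at most $k$.*

*Proof.* The linear functional $\nu\mapsto\langle\nu,f\rangle$ factors through $\nu\mapsto(\nu(A_j))_{j\le k}$. Hence $f=\sum_jc_j\mathbf 1_{A_j}$ on $D$ for some reals $c_j$. ∎

**Theorem 2.4.** *Suppose that $f$ has finite range $R$, that $1\in R$, and that each level set of $f$ is defined by a deterministic formula.*

1. *The least width of a weakest preterm of $\mathbb P(\psi)$ under $C$ is $\operatorname{rk}R$.*
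2. *The least width of a weakest precondition of $\mathbb P(\psi)\le\frac12$ under $C$ is $\operatorname{rk}R$.*
3. *If $Y$ occurs in neither $C$ nor $\psi$, then the triple*
$$\{\top\}\quad Y\xleftarrow{\$}\{0,1\};\ C\quad\{\mathbb P(\psi\wedge Y=0)=\mathbb P(\psi\wedge Y=1)\} \tag{2}$$
*is valid. The least width of an intermediate assertion between the toss and $C$ is $\operatorname{rk}R$ or $\operatorname{rk}R+1$.*

*Proof.* Let $c_1,\dots,c_k$ be a shortest list for $R$, and fix a sublist for each element of $R$. Let $\phi_j$ describe the states $S$ for which the sublist of $f(S)$ uses $c_j$. Then $r=\sum_jc_j\mathbb P(\phi_j)$ is a weakest preterm. Any weakest preterm $r$ gives the weakest precondition $r\le\frac12$. So for parts 1 and 2 it remains to prove the lower bound in part 2.

Let $\Theta$ be a weakest precondition. Fix an interpretation, and let $A_1,\dots,A_k$ be the events occurring in $\Theta$. Let $\nu\ne0$ be finitely supported, with all $\nu(A_j)=0$. Spread mass $1/4$ evenly over the support of $\nu$. Then add mass at a state with $f=1$ to obtain $\mu$ with $\langle\mu,f\rangle=1/2$. The total mass of $\mu$ is at most $3/4$.

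For small $\epsilon>0$, both $\mu\pm\epsilon\nu$ are probabilistic states. They agree with $\mu$ on all $A_j$, so they satisfy $\Theta$. This forces $\langle\nu,f\rangle=0$, and Lemma 2.3 applies.

For part 3, the function $f$ does not depend on $Y$. Put $f'=f\cdot(\mathbf 1_{Y=0}-\mathbf 1_{Y=1})$. The postcondition holds in $[\![C]\!]\mu$ exactly when $\langle\mu,f'\rangle=0$, and this is true after the toss.

Appending $-\sum_jc_j$ to a list makes its subset sums closed under negation. So the range of $f'$ has rank at most $\operatorname{rk}R+1$. As above, $\langle\mu,f'\rangle=0$ is expressed by a formula of at most this width, which is an intermediate assertion.

Conversely, let $\Theta$ be an intermediate assertion with events $A_j$. Let $\nu\neq 0$ be finitely supported on $D=\{S:S(Y)=0\}$, with all $\nu(A_j)=0$. Spread mass $1/2$ evenly over the support of $\nu$, and let $\mu$ be the result of the toss. Then $\mu$ satisfies $\Theta$, and so does $\mu+\epsilon\nu$ for small $\epsilon>0$. Therefore $\langle\nu,f\rangle=\langle\nu,f'\rangle=0$. Since $f(D)=R$, Lemma 2.3 finishes the proof. ∎

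The lower bounds use only that the truth of $\Theta$ is determined by $k$ probabilities. They remain true for any richer language of events, and for any operations or relations on the reals.

### 2.3 Two While-loops

In both examples, $\psi$ is $X=0$.

**Example 2.5 (Guessing a string).** For integers $q,n\ge2$, let $\mathrm{Guess}_{q,n}$ be
$$\texttt{while }0<X\wedge X<n\texttt{ do }\Big(Z\xleftarrow{\$}\{\tfrac1q:1,\ 1-\tfrac1q:0\};\ X\leftarrow Z\cdot X-1\Big).$$
If $S(X)=t$ with $0\le t<n$, then $f(S)=q^{-t}$. Otherwise $f(S)=0$. The range of $f$ therefore has the same rank as $\{1,q,\dots,q^{n-1}\}$.

The evident preterm is $\sum_{t<n}q^{-t}\,\mathbb P(X=t)$, and it need not be optimal. The list $1,7,9,-5$, which goes back to [15], represents $1,2,4,8,16$. For $q=2$ and $n=5$ it gives the preterm
$$\tfrac1{16}\Big(\mathbb P(X\in\{1,4\})+7\,\mathbb P(X\in\{0,1,3\})+9\,\mathbb P(X\in\{0,2\})-5\,\mathbb P(X\in\{2,3\})\Big).$$

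**Example 2.6 (Guessing a permutation).** Let $\mathrm{Perm}_n$ be
$$\begin{aligned}&\texttt{while }0<X\wedge X\le n\texttt{ do }\big(Z\xleftarrow{\$}\{1,\dots,n\};\\&\qquad\texttt{if }Z=1\texttt{ then }X\leftarrow X-1\texttt{ else if }Z\le X\texttt{ then }X\leftarrow-1\texttt{ else skip}\big).\end{aligned}$$
The loop draws one of $X$ remaining objects by rejection sampling, and continues if it is the guessed one. Thus $f(S)=1/t!$ if $S(X)=t$ with $0\le t\le n$, and $f(S)=0$ otherwise.

In both examples a linear preterm with nonnegative coefficients needs $n$ terms. To see this, note that each of the positive values $r_1<\dots<r_n$ exceeds the sum of the smaller ones. For a nonnegative list $c_1\le c_2\le\cdots$ representing them, induction shows that $r_i$ needs an entry of index at least $i$, and hence that $c_i\le r_i$. So the savings below depend on cancellation.

## 3 Lower Bounds

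For a lattice $\Lambda$ in Euclidean space, $\det\Lambda$ denotes the volume of a fundamental domain in its span. The zero lattice has determinant $1$. We start with a form of the determinant estimate behind Siegel's lemma; compare [4].

**Lemma 3.1.** *Let $\Lambda$ be a lattice and $Q$ a positive integer. Let $\rho_1,\dots,\rho_k$ be linear functionals of norm at most $\sqrt n$ on the span of $\Lambda$, all mapping $\Lambda$ into $Q\mathbb Z$. Let $K$ be their common kernel in $\Lambda$, and let $r=\dim\Lambda-\dim K$. Then*
$$Q^r\det K\le n^{r/2}\det\Lambda .$$

*Proof.* The functionals are integral on $\Lambda$, so their common real kernel is spanned by $K$. Project $\Lambda$ orthogonally along this span. The image is an $r$-dimensional lattice of determinant $\det\Lambda/\det K$.

Some $r$ of the functionals are independent on the image. They map it onto a full-dimensional sublattice of $(Q\mathbb Z)^r$, whose determinant is at least $Q^r$. By Hadamard's inequality they multiply volumes by at most $n^{r/2}$. ∎

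### 3.1 Geometric progressions

A single use of Lemma 3.1 gives the constant $2/3$ when $q=n$. To do better, we also use the relations that survive several shifts of the progression. The resulting filtration is familiar from Kronecker's theory of matrix pencils.

**Theorem 3.2.** *Let $q,n\ge2$ be integers, and let $k=\operatorname{rk}\{1,q,\dots,q^{n-1}\}$. Then*
$$\big(q(q-1)\big)^{\sum_{i\ge1}\max(n-ik,\,0)}\le n^{n/2}.$$

*Proof.* There are an $n\times k$ matrix $V$ with entries in $\{0,1\}$ and a vector $c\in\mathbb R^k$ such that $Vc=(1,q,\dots,q^{n-1})^{\mathsf T}$. Identify $\mathbb R^n$ with the polynomials in $x$ of degree less than $n$, and put $\rho(y)=V^{\mathsf T}y$. Then
$$c\cdot\rho(y)=y(q). \tag{3}$$

For $0\le i\le n$, define
$$\Lambda_i=\{y\in\mathbb Z[x]:\ \deg y<n-i,\ \ \rho\big(x^s(x-q)y\big)=0\text{ for }0\le s<i\},$$
and let $d_i=\dim\Lambda_i$. Thus $\Lambda_0=\mathbb Z^n$ and $\Lambda_n=0$.

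By (3), each vector $\rho(x^s(x-q)y)$ lies in the hyperplane $c^\perp$. Each value of $s$ therefore imposes at most $k-1$ independent linear conditions, and these conditions are rational. Hence
$$d_i\ge n-i-i(k-1)=n-ik. \tag{4}$$
The definition also gives
$$\rho(x^sy)=q^s\rho(y)\qquad(y\in\Lambda_i,\ 0\le s\le i). \tag{5}$$

We claim that, for $0\le i<n$,
$$\Lambda_i\cap\ker\rho=(x-q)\Lambda_{i+1}. \tag{6}$$
Suppose that $y\in\Lambda_i$ and $\rho(y)=0$. By (3), $y=(x-q)y'$ for an integer polynomial $y'$ of degree less than $n-i-1$. By (5), $\rho(x^s(x-q)y')=0$ for all $s\le i$. So $y'\in\Lambda_{i+1}$.

Conversely, let $y'\in\Lambda_{i+1}$ and $y=(x-q)y'$. Then $\deg y<n-i$, and $\rho(x^sy)=0$ for all $s\le i$. It follows that $y\in\Lambda_i\cap\ker\rho$. This proves (6).

Apply Lemma 3.1 on $\Lambda_i$ to the $k$ coordinates of $y\mapsto\rho(x^iy)$. Each has norm at most $\sqrt n$. By (5) they take values in $q^i\mathbb Z$, and by (5) and (6) their common kernel is $(x-q)\Lambda_{i+1}$.

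Since $\|(x-q)y\|\ge(q-1)\|y\|$ for every real polynomial $y$, this kernel has determinant at least $(q-1)^{d_{i+1}}\det\Lambda_{i+1}$. We obtain
$$q^{\,i(d_i-d_{i+1})}\,(q-1)^{d_{i+1}}\,\det\Lambda_{i+1}\ \le\ n^{(d_i-d_{i+1})/2}\,\det\Lambda_i .$$

Multiply these inequalities over $0\le i<n$. The determinants cancel, because $\det\Lambda_0=\det\Lambda_n=1$. Moreover,
$$\sum_{i=0}^{n-1}(d_i-d_{i+1})=n,\qquad \sum_{i=0}^{n-1}i(d_i-d_{i+1})=\sum_{i=1}^n d_i .$$
Thus $(q(q-1))^{d_1+\dots+d_n}\le n^{n/2}$, and (4) gives the theorem. ∎

**Corollary 3.3.** *Fix $a>0$, and let $q=n^{a+o(1)}$ be integers. Then $\operatorname{rk}\{1,q,\dots,q^{n-1}\}\ge(\kappa(a)-o(1))n$.*

*Proof.* Keep only the first $m$ summands in Theorem 3.2, with $m$ as in (1). This gives
$$mn-\frac{m(m+1)}2\,k\le\frac{n\log n}{2\log(q(q-1))}=\Big(\frac1{4a}+o(1)\Big)n .$$
Solving for $k$ proves the claim. ∎

Theorem 3.2 also shows that no term at all can be saved when $q(q-1)>n^{n/2}$.

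### 3.2 Factorials

For factorials the next bound is due to Grozev [9]. We include a short proof that also covers their reciprocals.

**Proposition 3.4.** *Both $\{t!:1\le t\le n\}$ and $\{1/t!:1\le t\le n\}$ have rank at least $(2/3-o(1))n$.*

*Proof.* Let $V$ be the $n\times k$ zero-one matrix of a shortest representation, and let $K=\{z\in\mathbb Z^n:V^{\mathsf T}z=0\}$. Then $\dim K\ge n-k$, and Lemma 3.1 gives $\det K\le n^{k/2}$.

For the reciprocals, every $z\in K$ satisfies $\sum_tz_t/t!=0$. So if $t$ is the last nonzero position of $z$, then $t$ divides $z_t$. Choose a basis of $K$ whose last nonzero positions are distinct. The minor on these positions is triangular and has absolute value at least $(n-k)!$. By the Cauchy–Binet formula, $\det K\ge(n-k)!$.

For the factorials, use the first nonzero position $t$ instead, for which $t+1$ divides $z_t$.

In both cases $(n-k)!\le n^{k/2}$, and Stirling's formula gives the result. ∎

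## 4 Upper Bounds

### 4.1 Sharing a list between many blocks

We first show that, when many numbers are represented together, integer coefficients up to about the square root of their number cost almost nothing.

The use of characters on subcubes follows constructions for coin weighing [13] and for threshold gates with large weights [10, 1]. Removing unwanted Fourier coefficients with a linear code is an idea from the theory of correlation-immune functions [18].

**Lemma 4.1.** *Fix $\delta>0$. Uniformly in the reals $y_1,\dots,y_d$, the set*
$$\{hy_i:\ 1\le i\le d,\ h\in\mathbb Z,\ |h|\le d^{1/2-\delta}\}$$
*has rank at most $(1+o(1))d$ as $d\to\infty$.*

*Proof.* For a large integer $D$, put
$$w=\lceil D^{2/3}\rceil,\qquad \ell=\lfloor D/2-w-2w\log_2(D+1)\rfloor .$$
Let $\mathcal B$ be the family of sets $\alpha\subseteq\{1,\dots,D\}$ with $\big||\alpha|-D/2\big|\le w$. Then $\emptyset\notin\mathcal B$, and Chebyshev's inequality gives $|\mathcal B|=(1-o(1))2^D$.

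We show first that, for any reals $(y_\alpha)_{\alpha\in\mathcal B}$, one list of length $2^D$ represents all $hy_\alpha$ with $|h|\le2^{\ell-1}$. For $x\in\{\pm1\}^D$, write $\chi_\alpha(x)=\prod_{i\in\alpha}x_i$. The list is
$$c(x)=2^{\ell-D}\sum_{\alpha\in\mathcal B}y_\alpha\chi_\alpha(x),\qquad x\in\{\pm1\}^D .$$
Its entries sum to zero.

Fix $\alpha\in\mathcal B$. Choose $\beta_1,\dots,\beta_\ell\subseteq\alpha$ so that the symmetric difference of every nonempty subfamily has more than $2w$ elements. This can be done greedily, as in the Gilbert–Varshamov bound. After $i<\ell$ choices, the number of forbidden sets is at most
$$2^i(D+1)^{2w}<2^{D/2-w}\le2^{|\alpha|}.$$

Given $h$, choose $T:\{\pm1\}^\ell\to\{\pm1\}$ that takes the value $1$ exactly $2^{\ell-1}+h$ times. Its mean is $h/2^{\ell-1}$. Consider the sign function
$$s(x)=\chi_\alpha(x)\,T\big(\chi_{\beta_1}(x),\dots,\chi_{\beta_\ell}(x)\big).$$
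Expand $T$ as a multilinear polynomial. Its constant term contributes $h2^{1-\ell}\chi_\alpha$ to $s$. Every other term contributes a multiple of some $\chi_{\alpha\setminus\beta}$, where $\beta\subseteq\alpha$ and $|\beta|>2w$. Such a set $\alpha\setminus\beta$ has fewer than $D/2-w$ elements, so it is not in $\mathcal B$. Orthogonality of characters now gives
$$\sum_{x:\,s(x)=1}c(x)=\frac12\sum_xs(x)c(x)=hy_\alpha .$$

Finally, given $d$, take $D=\lfloor\log_2(d/\log d)\rfloor$. Split $y_1,\dots,y_d$ into groups of size at most $|\mathcal B|$, and use one list for each group. The total length is $\lceil d/|\mathcal B|\rceil2^D=(1+o(1))d$, and $2^{\ell-1}=d^{1/2-o(1)}$. ∎

**Definition 4.2.** A set of reals is an *$(e,H)$-block* if there are $e$ reals, called its generators, of which all its elements are integer combinations with coefficients of absolute value at most $H$.

The next lemma handles several generators at once. It also closes the gap between the exponents $1/2-\delta$ and $1/2$, which is needed for factorials.

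**Lemma 4.3.** *For every integer $e\ge1$ and every $\epsilon>0$ there is $\delta>0$ with the following property. For all sufficiently large $d$, every union of $d$ sets that are $(e,d^{1/2+\delta})$-blocks has rank at most $(e+\epsilon)d$.*

*Proof.* Choose an integer $t>2/\epsilon$, and put $G=te$ and $\delta=1/(12G)$. Merge the blocks in groups of $t$. This gives $d'=\lceil d/t\rceil$ blocks with $G$ generators each.

By Bertrand's postulate, there are distinct primes $p_1,\dots,p_G$ that are at least $d^{3\delta}$ and are all $O(d^{3\delta})$. Their product is $O(d^{1/4})$.

Replace the generators $y_1,\dots,y_G$ of a block by
$$y_0=y_1+\dots+y_G,\qquad p_1y_1,\ \dots,\ p_Gy_G .$$
Given coefficients $h_1,\dots,h_G$, use the Chinese remainder theorem to choose $0\le h_0<\prod_ip_i$ with $h_0\equiv h_i\pmod{p_i}$ for all $i$. Then
$$\sum_{i=1}^Gh_iy_i=h_0y_0+\sum_{i=1}^G\frac{h_i-h_0}{p_i}\,(p_iy_i).$$
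The new coefficients are $O(d^{1/2-2\delta})$. For large $d$ they are therefore at most $(d')^{1/2-\delta}$ in absolute value.

For each $0\le i\le G$, apply Lemma 4.1 to the $i$-th new generators of the $d'$ blocks. Concatenate the $G+1$ lists. An element of a block is a sum of one subset sum from each list, so it is a subset sum of the concatenation. The total length is $(te+1+o(1))d/t$, which is at most $(e+\epsilon)d$ for large $d$. ∎

### 4.2 Geometric progressions

We now construct blocks with few generators and coefficients at most $n^{1/2+o(1)}$. The following lemma spreads the cost of multiplying by $q$ over several coordinates.

**Lemma 4.4.** *Fix integers $1\le j<b$. For every integer $q\ge2$, there are integer $b\times j$ matrices $E,E'$ and an integer $b\times(b-j)$ matrix $N$ such that:*

- *all their entries are $O(q^{j/b})$, with a constant depending only on $b$ and $j$;*
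- *the square matrix $[E\ N]$ is invertible over $\mathbb R$;*
- *the columns of $qE-E'$ lie in the column span of $N$.*

*Proof.* Fix a totally real number field of degree $b$. One may take a subfield of the real $p$-th cyclotomic field for a prime $p\equiv1\pmod{2b}$. Its $b$ embeddings identify its ring of integers with a lattice in $\mathbb R^b$, with coordinatewise multiplication.

Fix an integral basis $\omega_1,\dots,\omega_b$. Order it so that the projections of $\omega_{j+1},\dots,\omega_b$ to the last $b-j$ coordinates are independent. For each $r\le j$ we can then write
$$\omega_r=\xi_r+\sum_{i>j}t_{ri}\,\omega_i ,$$
where the $t_{ri}$ are real and $\xi_r$ is supported on the first $j$ coordinates.

By Dirichlet's unit theorem, the vectors of logarithms of the absolute values of units form a full lattice in the hyperplane of coordinate sum zero. We have $j(j/b-1)+(b-j)j/b=0$. Hence there is a unit $\eta$ whose first $j$ coordinates are $O(q^{j/b-1})$ and whose other coordinates are $O(q^{j/b})$.

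Let $[E\ N]$ be the matrix of multiplication by $\eta$ in the chosen basis. It is invertible and its entries are $O(q^{j/b})$. Let the $r$-th column of $E'$ be the coordinate vector of the algebraic integer
$$q\eta\omega_r-\sum_{i>j}\lfloor qt_{ri}\rfloor\,\eta\omega_i=q\eta\xi_r+\sum_{i>j}\big(qt_{ri}-\lfloor qt_{ri}\rfloor\big)\eta\omega_i .$$
The right side has Euclidean length $O(q^{j/b})$. The left side shows that the columns of $qE-E'$ lie in the span of $N$. ∎

**Theorem 4.5.** *Fix $a>0$, and let $q=n^{a+o(1)}$ be integers. Then $\operatorname{rk}\{1,q,\dots,q^{n-1}\}\le(\kappa(a)+o(1))n$.*

*Proof.* Let $m$ be as in (1), and put $\theta=\frac1{2a}-(m-1)\in(0,1]$. Fix integers $1\le j<b$ with $j/b\le\theta$.

Split the progression into groups of $bm(m+1)$ consecutive terms, extending it if necessary to fill the last group. A group consists of $bm$ runs of $m+1$ consecutive terms. Arrange the first terms of these runs into vectors $g_1,\dots,g_m\in\mathbb R^b$. The group is then the set of coordinates of the vectors $q^sg_i$ with $0\le s\le m$ and $1\le i\le m$.

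Put $g_0=g_{m+1}=0$ and
$$u_i=g_i-qg_{i+1}\qquad(0\le i\le m).$$
Telescoping gives
$$q^sg_i=\sum_{r=0}^{m-i}q^{s+r}u_{i+r}\quad(s<i),\qquad q^sg_i=-\sum_{r=0}^{i-1}q^{s-i+r}u_r\quad(s\ge i). \tag{7}$$
Every exponent on the right sides lies between $0$ and $m-1$.

Take $E,E',N$ from Lemma 4.4. Modulo the real column span of $N$, we can write $g_i\equiv E\gamma_i$ with $\gamma_i\in\mathbb R^j$, and then $qg_i\equiv E'\gamma_i$. With $\gamma_0=\gamma_{m+1}=0$, this gives
$$u_i=E\gamma_i-E'\gamma_{i+1}+N\nu_i\qquad(0\le i\le m) \tag{8}$$
for suitable $\nu_i\in\mathbb R^{b-j}$.

Use the coordinates of $\gamma_1,\dots,\gamma_m$ and $\nu_0,\dots,\nu_m$ as generators. Their number is
$$mj+(m+1)(b-j)=(m+1)b-j .$$
By (7) and (8), the group is a block with these generators and with coefficients
$$O(q^{m-1+j/b})\le n^{a(m-1+\theta)+o(1)}=n^{1/2+o(1)} .$$

There are $\lceil n/(bm(m+1))\rceil$ groups. Lemma 4.3 therefore bounds the rank by
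$$\Big(\frac{m+1-j/b}{m(m+1)}+o(1)\Big)n .$$
The fraction $j/b$ can be chosen arbitrarily close to $\theta$, and $m+1-\theta=2m-\frac1{2a}$. ∎

### 4.3 Factorials

The ratios of consecutive factorials vary, and the next construction exploits this. It pairs two places in the sequence whose ratios differ by about $\sqrt n$.

**Theorem 4.6.** *Both $\{t!:1\le t\le n\}$ and $\{1/t!:1\le t\le n\}$ have rank at most $(2/3+o(1))n$.*

*Proof.* Put $\Delta=3\lceil\sqrt n\,\rceil$. An interval of $2\Delta$ indices splits into groups of the form
$$\{t,\ t+1,\ t+2,\ t+\Delta,\ t+\Delta+1,\ t+\Delta+2\}.$$
So all but $O(\sqrt n)$ indices can be partitioned into such groups. The remaining values are added to the list individually.

The six values of a group can be named so that
$$x_1=px_0,\qquad x_2=(p+\sigma)x_1,\qquad y_1=(p+\Delta)y_0,\qquad y_2=(p+\Delta+\sigma)y_1 .$$
For factorials, take $x_0=t!$, $y_0=(t+\Delta)!$, $p=t+1$ and $\sigma=1$. For reciprocals, take $x_0=1/(t+2)!$, $y_0=1/(t+\Delta+2)!$, $p=t+2$ and $\sigma=-1$.

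Write $p=s\Delta+r$ with $0\le r<\Delta$. Both $s$ and $r$ are $O(\sqrt n)$. Choose the four generators
$$A_1=x_0+y_1,\qquad B_1=sA_1+y_1,\qquad A_2=x_1+y_0,\qquad B_2=sA_2+y_0 .$$
Four of the values are recovered directly:
$$y_1=B_1-sA_1,\qquad y_0=B_2-sA_2,\qquad x_0=A_1-y_1,\qquad x_1=A_2-y_0 .$$
The other two are recovered from
$$\begin{aligned}rA_1+\Delta B_1&=px_0+(p+\Delta)y_1=x_1+y_2-\sigma y_1,\\ rA_2+\Delta B_2&=px_1+(p+\Delta)y_0=x_2-\sigma x_1+y_1 .\end{aligned}$$

Each group is thus a $(4,O(\sqrt n))$-block. There are $(1/6+o(1))n$ groups, and Lemma 4.3 gives the result. ∎

## 5 The Size of Preterms and Proofs

We can now combine the bounds.

**Theorem 5.1.** *For a command $C$, consider the least width of each of the following:*

- *a weakest preterm of $\mathbb P(X=0)$;*
- *a weakest precondition of $\mathbb P(X=0)\le\frac12$;*
- *an intermediate assertion for the triple (2), with $\psi$ equal to $X=0$.*

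*If $C=\mathrm{Guess}_{q,n}$, where $a>0$ is fixed and $q=n^{a+o(1)}$, then all three are $(\kappa(a)+o(1))n$. If $C=\mathrm{Perm}_n$, then all three are $(2/3+o(1))n$.*

*Proof.* Both loops satisfy the hypotheses of Theorem 2.4. The rank for the first loop is given by Corollary 3.3 and Theorem 4.5. The rank for the second is given by Proposition 3.4 and Theorem 4.6. ∎

In the proof system of [17], the only rules that conclude a triple about a sequential composition are $SEQ$ and $CONS$. The lower bounds therefore apply to proofs, whatever sound rule is used for loops.

**Corollary 5.2.** *Take any sound proof system for the probabilistic formulas of Section 2.1 in which sequential compositions are derived only by $SEQ$ and $CONS$. Every derivation of (2) contains an assertion of width at least $(\kappa(a)-o(1))n$ when $C=\mathrm{Guess}_{q,n}$ with $a>0$ fixed and $q=n^{a+o(1)}$, and at least $(2/3-o(1))n$ when $C=\mathrm{Perm}_n$. Both bounds are attained asymptotically in the system of [17], with weakest preconditions understood as in Definition 2.1.*

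*Proof.* Follow a derivation upwards from its conclusion, through applications of $CONS$, until $SEQ$ is reached. By soundness, the middle formula of that step is an intermediate assertion for (2). Theorem 5.1 gives the lower bounds.

For the upper bounds, use the formula $\Theta$ constructed in part 3 of Theorem 2.4. It is a weakest precondition of the postcondition under the loop, and $\top$ is a weakest precondition of $\Theta$ under the toss. The axioms $WHILE$ and $PAS$ and one application of $SEQ$ derive (2). ∎

For $\mathrm{Guess}_{n,n}$, the triple (2) is written with $O(\log n)$ bits. It says only that success is independent of an unrelated coin. Every such proof of it nevertheless contains an assertion with $(3/4-o(1))n$ probability terms.

## 6 Conclusions and Future Work

We have determined asymptotically how far weakest preterms can be shortened for two families of While-loops. Cancellation saves a constant fraction of the probability terms, and no choice of events or nonlinear operations saves more. The fraction depends on the arithmetic of the probabilities as well as on their rate of decay: it is one quarter for $n^{-t}$ and one third for $1/t!$.

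These bounds concern exact assertions built from finitely many probabilities. They do not cover assertions with expectations [2, 3], or with quantifiers outside $\mathbb P$ that range over families of events. They also leave open the ranks of other sequences considered in [9], such as primorials and powers of factorials. A further question, of direct interest for PHL, is whether the absorption probabilities of an $n$-state Markov chain driven by a fair coin can have rank proportional to $n$.
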